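# Window Size Meets Polynomial Degree in Knowledge Hypergraph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge hypergraph model ReAlE cuts its embeddings into *windows* and applies one sigmoid to each. We ask whether many small windows can replace a few large ones. For one relation of fixed arity they can, at a cost independent of the number of entities. Uniformly in the arity $n$ they cannot. For every $w$, some relations have a constant-size model with windows of size $w+1$ but need $\Omega(\log n)$ windows of size $w$, even with arbitrary real parameters and an arbitrarily small margin. With inverse-polynomial margin they need $n^{\Theta(1)}$ windows. The reason is that window size acts as a bound on polynomial degree. For relations that test a count involving $\rho$ entities and change truth value $s$ times, the least sufficient window size is exactly $\min(s,\lceil\rho/2\rceil)$, and exactly $\min(s,\rho)$ with inverse-polynomial margin. A single Cartesian product, set union or set difference can raise the required size from one to an arbitrarily large value.

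## 1 Introduction

A *knowledge hypergraph* records facts as tuples of entities, labelled by relations of any arity. Fatemi et al. (2021) propose the embedding model ReAlE for such data. Its distinguishing feature is the window, a group of $w$ embedding coordinates that feed one nonlinearity. Their ablation finds that accuracy is sensitive to $w$, and their proof of full expressivity takes $w$ equal to the maximum arity. Neither shows whether a large window expresses anything that a few more small windows could not.

This question bears on the purpose of ReAlE, which is to represent relational algebra. Consider a multiple-choice exam with three options per question. An answer sheet is a tuple whose entities are the options and a blank. The relations *at least half correct* and *more than half correct* each need only a bounded number of windows of size one, however long the exam is. Their set difference is *exactly half correct*. We show that no bounded number of windows of size one represents it, even if all embeddings are chosen afresh, while windows of size two do. With two options per question, size one is enough, but not with inverse-polynomial margin.

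This paper contributes:

1. a *simulation* of arbitrary windows by windows of size one at fixed arity,
2. a *degree theorem*, which turns lower bounds on the degree of separating polynomials into lower bounds on window size, with no restriction on the parameters, and
3. *exact window sizes* for a natural family of relations, which give a strict hierarchy in $w$ and lower bounds for relational algebra operations.

## 2 Related Work

The closest work falls into four groups.

**Knowledge hypergraph embedding.** Fatemi et al. (2021) prove that ReAlE reproduces renaming and selection exactly. They give one-sided score inequalities for projection, union and difference, and do not treat Cartesian product. We require every tuple to be classified correctly, so our lower bounds do not conflict with their inequalities. We know of no earlier separation between window sizes.

**Low-rank units.** A window is a neuron whose position-by-entity weight matrix has rank at most $w$. Ridge functions whose directions are zeros of a nonzero homogeneous polynomial satisfy a differential equation and do not span a dense space (Vostrecov & Kreines, 1961; Lin & Pinkus, 1993). We use this equation, but it cannot settle our question alone, since on tuples every window size is fully expressive. Closest in spirit, Amsel et al. (2024) show that very many low-rank attention heads are needed to replace one full-rank head. They study mean-square approximation on given continuous inputs. Here the domain is finite, the embeddings are free, and only the sign matters.

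**Sigmoid circuits.** Maass et al. (1994) and DasGupta & Schnitger (1996) show that constant-size sigmoid networks can be stronger than threshold networks. Li et al. (2026) prove gate and wire lower bounds, including some for unrestricted weights. Their methods include local Taylor approximation of gates, which we also use in the case with a margin. Lower bounds against general sigmoid networks do not apply to our main examples, which have networks of constant size.

**Sign representation of intersections.** Minsky & Papert (1969) and Sherstov (2013) show that intersection can greatly increase threshold degree. Bun & Juvekar (2026) show that it can increase sign-rank exponentially. We borrow the classical parity argument that no polynomial cuts out a quadrant, which the last paper also recalls.

**Present work.** The new steps are a way to tie parameters across positions without increasing rank, and a proof that the tied score is locally a positive function times a polynomial of degree at most $w$, up to a vanishing error. The first uses uniform convergence (Vapnik & Chervonenkis, 1971). The second borrows the idea of localizing a differential operator at infinity (Hörmander, 1983). Two of our constructions use the tangent-line limit familiar from border rank.

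## 3 Definition and Notation

Let $\mathcal E$ be a finite set of entities and $R\subseteq\mathcal E^n$ a relation. A *window of size $w$* is a function
$$z(x_1,\dots,x_n)=b+\sum_{i=1}^n\langle\mathbf r_i,h(x_i)\rangle,\qquad b\in\mathbb R,\quad \mathbf r_i\in\mathbb R^w,\quad h:\mathcal E\to\mathbb R^w .$$
A ReAlE model with $K$ windows has embedding dimension $Kw$ and score
$$\phi=\frac1K\sum_{j=1}^K\sigma(z_j),\qquad \sigma(t)=\frac1{1+e^{-t}} .$$
The original definition asks that $h$ take values in $[0,1]^w$, which an affine change of parameters always achieves. Replacing $\sigma$ by $\tanh$ changes none of our results.

The model *represents $R$ with margin $\gamma>0$* if, for some threshold $\theta$, we have $\phi\ge\theta+\gamma$ on $R$ and $\phi\le\theta-\gamma$ off $R$. When no margin is named, any positive margin is allowed. A lower bound for $R$ also holds for every knowledge hypergraph that has $R$ as one of its relations.

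For a family of relations of growing arity $n$, size $w$ *suffices* if a bounded number of windows of size $w$ represents each member. It *suffices robustly* if this is possible with margin $n^{-O(1)}$.

## 4 Proposed Relations

We generalize the exam. Fix $\rho\ge1$ and let $\mathcal E=\{0,1,\dots,\rho\}$, where $0$ is the blank. A *sheet* is a tuple with $\rho$ *blocks* of $2k$ positions each, and entity $a$ is the correct answer throughout block $a$. The *grade* $\mathrm{gr}(x)$ of a sheet is its number of correct answers minus $k\rho$. For $T\subseteq\mathbb Z^c$, define a relation on $c$ sheets by
$$R_T=\{(x^1,\dots,x^c):(\mathrm{gr}(x^1),\dots,\mathrm{gr}(x^c))\in T\}.$$
Its arity is $n=2ck\rho$. Throughout, $\rho,c,T$ and $w$ are fixed, $k$ grows, and implied constants may depend on the fixed data.

## 5 Theoretical Analysis

This section states the results. The proofs are in Appendix A.

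### 5.1 Full Expressivity

**Theorem 1 (Fixed arity).** *If $K$ windows of any size represent an $n$-ary relation, then at most $(2n)^n2^K$ windows of size one represent it.*

Windows of size one can therefore represent any relation. The bound does not involve $|\mathcal E|$, so an unbounded separation for a single relation requires growing arity.

### 5.2 Window Size and Degree

**Theorem 2 (Degree is sufficient).** *Let $T=\{u\in\mathbb Z^c:P(u)>0\}$, where $P$ is an integer polynomial of degree at most $w$. Then size $w$ suffices robustly for $R_T$. Also, $O(n^w)$ windows of size one represent $R_T$ with margin $n^{-O(1)}$.*

The main result is a converse.

**Theorem 3 (Degree is necessary).** *Suppose that no nonzero real polynomial of degree at most $w$ is nonnegative on $T$ and nonpositive on $\mathbb Z^c\setminus T$. Let $K$ windows of size $w$ represent $R_T$ with margin $\gamma$.*

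*(a) If $w<\rho/2$, then $K=\Omega(\log n)$, whatever $\gamma$ is.*

*(b) If $w<\rho$, then $K+\log(1/\gamma)\ge n^{\Omega(1)}$.*

### 5.3 Representing Relational Algebra with Small Windows

#### 5.3.1 One Sheet

Say that $T\subseteq\mathbb Z$ has $s$ *changes* if exactly $s$ pairs $\{u,u+1\}$ have one element in $T$ and one outside. Repeated union and difference of grade thresholds produce relations with any finite number of changes.

**Theorem 4 (Exact window size).** *Let $T\subseteq\mathbb Z$ have $s$ changes, $1\le s<\infty$. The least size that suffices for $R_T$ is $\min(s,\lceil\rho/2\rceil)$. The least size that suffices robustly is $\min(s,\rho)$.*

Both conditions on $\rho$ in Theorem 3 are therefore sharp. The hierarchy in the abstract follows by taking $s=w+1$ and $\rho=2w+1$. Size $w+1$ then suffices robustly. Size $w$ needs $\Omega(\log n)$ windows, and $n^{\Theta(1)}$ windows for inverse-polynomial margin.

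#### 5.3.2 Cartesian Product, Set Union and Set Difference

A sheet *passes* if its grade is positive. On two sheets, let $R_i$ say that sheet $i$ passes. By Theorem 2, size one suffices robustly for passing, for $R_1$ and for $R_2$. The Cartesian product of passing with itself is $R_1\cap R_2$.

**Theorem 5 (One operation).** *For each of $R_1\cap R_2$, $R_1\cup R_2$ and $R_1\setminus R_2$, the least size that suffices robustly is $\rho$, and no size below $\rho/2$ suffices.*

## 6 Conclusion

Window size is a resource that no bounded number of extra windows replaces, and Cartesian product, union and difference all consume it. Our lower bounds are asymptotic in the arity, so they do not explain accuracy on low-arity benchmarks. Two questions remain open: whether $\Omega(\log n)$ in Theorem 3(a) can be raised to $n^{\Omega(1)}$, and whether a hierarchy exists at fixed arity when many relations share the entity embeddings.

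## Appendix A: Theoretical Analysis

Section A.1 proves Theorems 1 and 2. Sections A.2–A.4 prove Theorem 3, and Section A.5 derives Theorems 4 and 5. We use three published results. In the first two, $f(t)=\sum_{j=1}^Ja_je^{\lambda_jt}$ with real $a_j,\lambda_j$.

- **Bernstein inequality** (Borwein & Erdélyi, 1996). We have $|f'(0)|\le2J\sup_{[-1,1]}|f|$. The same bound holds classically for polynomials of degree at most $J$.
- **Turán–Nazarov inequality** (Nazarov, 1993). For intervals $I'\subseteq I$ and an absolute constant $C$,
$$\sup_I|f|\le e^{|I|\max_j|\lambda_j|}\,(C|I|/|I'|)^{J-1}\sup_{I'}|f|.$$
- **Sign patterns** (Warren, 1968; Pollack & Roy, 1993). Any $q$ real polynomials of degree at most $d$ in $K\le q$ variables realize at most $(O(dq/K))^K$ sign patterns, zeros included.

### A.1 Constructions

**Lemma 1.** *Let $S=\sum_{j=1}^Ka_je^{z_j}$, where $a_j\ne0$ and the $z_j$ are windows of size $w$. If $S>0$ on $R$ and $S<0$ off $R$, then $K$ windows of size $w$ represent $R$. If also $|S|\ge1$, and $K$ and all $|a_j|e^{z_j}$ are at most $n^{O(1)}$, the margin can be made $n^{-O(1)}$.*

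**Proof.** The value $\sigma(z_j+\log(\epsilon|a_j|))$ is within $(\epsilon a_je^{z_j})^2$ of $\epsilon|a_j|e^{z_j}$. Use this shifted window if $a_j>0$ and its negative otherwise. Since $\sigma(-t)=1-\sigma(t)$, the sum $K\phi$ is a constant plus $\epsilon S$, with error at most $\epsilon^2\sum_j(a_je^{z_j})^2$. Take $\epsilon$ small, and inverse-polynomial for the second claim. ∎

**Proof of Theorem 1 (Fixed arity).** The function $N=(\phi-\theta)\prod_j(1+e^{z_j})$ has the required signs. It is a sum of at most $2^K$ terms $a\prod_if_i(x_i)$ with $f_i>0$.

Identify the entities with distinct real numbers. Let $\pi(x)$ be the average of those permutations $p$ of $(1,\dots,n)$ that maximize $\langle p,x\rangle$. Then $\pi(x)_i<\pi(x)_j$ exactly when $x_i<x_j$, and $\pi(x)$ takes at most $n^n$ values. For each value $\pi$, put
$$S_\pi(x)=\sum_{\tau\in S_n}N(x_{\tau(1)},\dots,x_{\tau(n)})\exp\Big(A\sum_i\pi_ix_{\tau(i)}\Big).$$
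If $\pi(x)=\pi$, the rearrangement inequality shows that the exponent is largest exactly for the $\tau$ that leave the tuple $x$ unchanged. So for large $A$, $S_{\pi(x)}(x)$ has the sign of $N(x)$.

Each term of $N$ contributes a permanent to $S_\pi$, with positive entries $g_i(x_j)=f_i(x_j)e^{A\pi_ix_j}$. Ryser's inclusion–exclusion formula gives
$$\sum_\tau\prod_ig_i(x_{\tau(i)})=\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}\prod_j\sum_{i\in I}g_i(x_j).$$
Hence $S_\pi$ is a sum of at most $2^{n+K}$ terms $a\exp\sum_ih(x_i)$ with scalar $h$.

Next we select the term $\pi=\pi(x)$. Any value $\pi$ that maximizes $\langle\pi,x\rangle$ has the same sum as $\pi(x)$ over each class of equal coordinates of $x$. Since $\pi(x)$ is constant on these classes, it has strictly the least norm among the maximizers. For small $\epsilon>0$, it is thus the unique maximizer of $\langle\pi,x\rangle-\epsilon|\pi|^2$. For large $B$, the function
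$$\sum_\pi e^{B(\langle\pi,x\rangle-\epsilon|\pi|^2)}S_\pi(x)$$
therefore has the signs of $N$. It has at most $(2n)^n2^K$ terms $a\exp(B\langle\pi,x\rangle+\sum_ih(x_i))$.

Replace each exponent by the following window of size one:
$$\sum_i(1+\delta B\pi_i)\big(x_i/\delta+h(x_i)\big)=\delta^{-1}\sum_ix_i+B\langle\pi,x\rangle+\sum_ih(x_i)+O(\delta).$$
The first summand contributes a common positive factor, so the signs survive for small $\delta$. Apply Lemma 1. ∎

The *count matrix* $C(x)$ of a tuple of $c$ sheets has a row for each block and a column for each nonblank entity. Its $(a,e)$ entry counts the occurrences of $e$ in block $a$. If $W$ has rank at most $w$, factoring $W$ shows that $\langle W,C(x)\rangle$ is a window of size $w$.

**Proof of Theorem 2 (Degree is sufficient).** Evaluated at the grades, $4P-2$ has the required signs and absolute value at least 2. It is a polynomial of degree at most $w$ in the counts. Replace each count $C_{ae}$ by $(e^{\delta C_{ae}}-1)/\delta$ with $\delta=n^{-w-2}$. This changes the value by $O(\delta n^{w+1})=o(1)$. Expanding gives $O(1)$ terms $ae^{\langle W,C(x)\rangle}$ of size at most $n^{O(1)}$. Each $W$ has at most $w$ nonzero entries, so Lemma 1 applies.

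For the second claim, the functions $x\mapsto e^{tx}$, $t=0,\dots,\rho$, span all functions on $\mathcal E$. Each grade is thus a sum of $O(n)$ terms $ae^{tx_i}$, and $4P-2$ expands into $O(n^w)$ polynomially bounded terms $a\exp\sum_it_ix_i$. Apply Lemma 1 again. ∎

### A.2 Tying the Parameters

Let $\mathbb M=\mathbb R^{c\rho\times\rho}$, with Frobenius norm $|\cdot|$ and closed balls $B(y,r)$. View $M\in\mathbb M$ as a stack of $c$ square matrices, and let $\ell(M)\in\mathbb R^c$ list their traces.

Averaging a model over permutations of positions would greatly increase its number of windows. Instead, we let one random position in each block stand in for many.

**Lemma 2.** *There is $\delta>0$ such that the following holds for large $k$ and $m=\lfloor k^\delta\rfloor$. Let $K\le m$ windows of size $w$ represent $R_T$ with threshold $\theta$ and margin $\gamma$. Then there is a function*
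$$F(M)=\frac1K\sum_{j=1}^K\sigma(z_j(M))-\theta,\qquad z_j(M)=b_j+\langle W_j,M\rangle,\qquad\operatorname{rank}W_j\le w,$$
*such that every integer matrix $M\in B(0,m)$ satisfies $F(M)\ge\gamma$ if $\ell(M)\in T$, and $F(M)\le-\gamma$ otherwise.*

**Proof.** Put $\mu=\lfloor k^{1/3}\rfloor$. Translate the entity embeddings $h_j$ so that $h_j(0)=0$. In each block, fix $k-\mu-m$ positions to the correct answer and call the others *free*. Absorb both changes into the bias vector $b\in\mathbb R^K$. Entity $e$ at free position $i$ adds $v_i(e)=(\langle\mathbf r_{ij},h_j(e)\rangle)_{j\le K}$ to the vector of window values.

For each block $a$, draw free positions $i_a$ and $I_{aet}$, for $1\le e\le\rho$ and $1\le t\le\mu+2m$, independently and uniformly. For nonnegative integer matrices $C,D$ with $C_{ae}\le\mu+2m$, set
$$X(C,D)=b+\sum_{a,e}\Big(\sum_{t\le C_{ae}}v_{I_{aet}}(e)+D_{ae}v_{i_a}(e)\Big).$$

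Fix an integer $M\in B(0,m)$. Let $S\subseteq\mathbb R^K$ consist of the vectors of window values whose score gives the verdict required for $\ell(M)$, with margin $\gamma$. Write $\mathbf1$ for the all-ones matrix. With probability $1-O(\mu^2/k)$, the $I_{aet}$ are distinct. In that case $X(M+(\mu+m)\mathbf1,0)$ comes from an actual tuple with grades $\ell(M)$, so it lies in $S$.

We pass to $X(\mu\mathbf1,M+m\mathbf1)$ in $O(m)$ steps, each moving one unit from an entry $C_{ae}$ to $D_{ae}$. We claim that a step changes $\Pr[X\in S]$ by $O(\sqrt{K\log k/\mu})$.

Before the step, let $t=C_{ae}>\mu$ and write $X=Y+f(i_a)$, where $f(i)=\sum_{e'}D_{ae'}v_i(e')$. The vector $Y$ is independent of $i_a$ and symmetric in the sample $I_{ae1},\dots,I_{aet}$. After the step, $X$ has the law of $Y+f(I_{aet})$. Let $A_y$ be the set of free positions $i$ of block $a$ with $y+f(i)\in S$. The probability before the step is the expected density of $A_Y$. By symmetry, the probability after it is the expected fraction of the sample that lies in $A_Y$.

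After clearing denominators, whether $i\in A_y$ depends on the sign of a polynomial of degree at most $K$ in $e^{y_1},\dots,e^{y_K}$. So there are only $k^{O(K)}$ sets $A_y$. By Hoeffding's inequality and a union bound, the expected largest difference between density and sample fraction over these sets is $O(\sqrt{K\log k/\mu})$. This proves the claim.

Summing over all $M$, the probability that some $X(\mu\mathbf1,M+m\mathbf1)$ misses its set $S$ is
$$O\Big(m^{c\rho^2}\big(m\sqrt{m\log k/\mu}+\mu^2/k\big)\Big).$$
This tends to zero if $\delta$ is small. Fix an outcome with no miss, and let $z_j(M)$ be coordinate $j$ of $X(\mu\mathbf1,M+m\mathbf1)$. Then $(W_j)_{ae}=\langle\mathbf r_{i_aj},h_j(e)\rangle$, so $W_j$ has rank at most $w$. ∎

### A.3 Local Structure of the Score

We now work along a sequence $m\to\infty$. Write $A\lesssim B$ for $A\le m^{o(1)}B$, uniformly in the points, directions and indices involved. Put
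$$H=m^{1/(2w+3)},\qquad L=m/H=H^{2w+2},\qquad Z=\ker\ell .$$
For $u\in\mathbb R^c$, let $\hat u\in\mathbb M$ have $u_i$ in the top left entry of square $i$ and zeros elsewhere. Thus $\ell(\hat u)=u$.

Given $\xi_1,\dots,\xi_{w+1}\in\mathbb R^{c\rho}$ and $\eta_1,\dots,\eta_{w+1}\in\mathbb R^\rho$, let $\partial_{il}$ be the derivative in direction $\xi_i\eta_l^\top$. Call a function a *solution* if all operators $\det(\partial_{il})$ annihilate it. If $\operatorname{rank}W\le w$, every smooth function $g(\langle W,M\rangle)$ is a solution, since the operator sends it to $\det(\xi_i^\top W\eta_l)\,g^{(w+1)}=0$. So $F$ is a solution. If $e^{\langle V,\cdot\rangle}f$ is a solution, then
$$\det\big(\xi_i^\top V\eta_l+\partial_{il}\big)f=0.\tag{1}$$

We need three more terms.

- $G$ is *tame* if it is a real exponential sum $\sum_{i\le J}a_ie^{\langle V_i,\cdot\rangle}$ or a polynomial of degree at most $J$, with $J\lesssim1$. Derivatives of tame functions are tame.
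- A nonzero tame $G$ *grows slowly* on a ball $B$ with centre $y$ if $\log(\sup_B|G|/\sup_{B(y,1)}|G|)\lesssim1$.
- A positive function $\psi$ is *flat* if its partial derivatives of each order $d\le w+1$ have absolute value $\lesssim L^{-d}\psi$.

**Lemma 3.** *Let $G$ be tame and grow slowly on a ball $B$ with centre $y$. Let $U$ be compact, convex and symmetric, with $B(0,1)\subseteq U$ and $y+2U\subseteq B$. Then for some $\lambda\in[1,2]$, on $\Gamma=y+\lambda U$, all derivatives of $G$ of order at most $w+1$ in directions from $U$ have absolute value $\lesssim\sup_\Gamma|G|$.*

**Proof.** Take a positive integer $A\lesssim1$ above the logarithm in the definition of slow growth. Raise $\lambda$ from 1 to 2 in $A$ equal steps. Some step, from $\lambda$ to $\lambda+1/A$, multiplies $\sup_{y+\lambda U}|G|$ by at most $e$. Apply the Bernstein inequality up to $w+1$ times, on segments with endpoints $M\pm\Xi/((w+1)A)$, where $\Xi\in U$. ∎

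**Lemma 4.** *Let $y_0\in Z$. On $B(y_0,L/2)$, suppose that $G$ is tame and grows slowly, $\psi$ is flat, and $e^{\langle V,\cdot\rangle}\psi G$ is a solution, where $\operatorname{rank}V\le\min(w,\rho-w-1)$. Then, along a subsequence, there are integer points $y_1\in Z\cap B(y_0,L/4)$ and numbers $A>0$ such that $u\mapsto G(y_1+\hat u)/A$ converges pointwise to a nonzero polynomial of degree at most $w$.*

**Proof.** *Choosing a scale.* Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of $V$. The $w+1$ intervals $(1/(rH),H/r)$ with $r\in\{H,H^3,\dots,H^{2w+1}\}$ are disjoint. Choose $r$ whose interval contains no $\nu_i$. Let $p$ be the number of $\nu_i\ge H/r$, and put $t=w-p$.

Apply Lemma 3 with $U=\{y+\hat u:y\in Z,\ |y|\le L/8,\ |u|\le r\}$, and normalize so that $\sup_\Gamma|G|=1$. Let $\Pi$ be a product of at most $w+1$ operators $r\partial_\Xi$ with $|\Xi|=O(1)$. Since $L\ge rH$, on $\Gamma$ we have
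$$|\Pi G|\lesssim1,\qquad|\psi^{-1}\Pi(\psi G)-\Pi G|\lesssim1/H,\tag{2}$$
$$|\Pi G|\lesssim1/H\quad\text{if one of the directions lies in }Z.\tag{3}$$

*Choosing an equation.* Let $\xi_i,\eta_i$, for $i\le p$, be the leading left and right singular vectors of $V$. Fix a unit vector $\beta\in\mathbb R^c$. The vectors $\eta$ with $\eta\perp\eta_1,\dots,\eta_p$ and $\beta\otimes\eta\perp\xi_1,\dots,\xi_p$ form a space of dimension at least $\rho-2p\ge t+1$. Choose orthonormal $\eta_{p+1},\dots,\eta_{w+1}$ in it, and put $\xi_i=\beta\otimes\eta_i$ for $i>p$.

In (1), divide each row $i\le p$ by $\nu_i$. Its entries become $\delta_{il}+(r\nu_i)^{-1}r\partial_{il}$, where $(r\nu_i)^{-1}\le1/H$. Multiply the other rows by $r$. Their entries become $r\partial_{il}$ plus constants of size at most $r\nu_{p+1}\le1/H$. Expanding the determinant and using (2) gives
$$\big|\det(r\partial_{il})_{i,l>p}\,G\big|\lesssim1/H\quad\text{on }\Gamma.$$
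For $i,l>p$ we have $\ell(\xi_i\eta_l^\top)=\delta_{il}\beta$, so $\xi_i\eta_l^\top-\delta_{il}\hat\beta\in Z$. By (3),
$$|(r\partial_{\hat\beta})^{t+1}G|\lesssim1/H\quad\text{on }\Gamma,\text{ for every unit }\beta.\tag{4}$$

*Taking the limit.* Let $|G|$ attain its maximum on $\Gamma$ at $y^*+\hat u^*$, with $y^*\in Z$. Choose an integer point $y_1\in Z\cap\Gamma$ within $O(1)$ of $y^*$, and put $g(u)=G(y_1+\hat u)$. By (3), $|g(u^*)|=1-o(1)$. Let $Q$ be the Taylor polynomial of degree $t$ of $g$ at 0. Applying (4) along rays gives
$$|g(u)-Q(u)|\lesssim H^{-1}(|u|/r)^{t+1}\qquad\text{for }|u|\le\lambda r.$$
Thus $|Q(u^*)|\ge1/2$. As $|u^*|\le2r$, the largest absolute value $A$ of a coefficient of $Q$ is $\Omega(r^{-t})$. For fixed $u$, it follows that $(g(u)-Q(u))/A\to0$. Pass to a subsequence on which $Q/A$ converges. ∎

Without a margin, the terms of the score can cancel to arbitrary depth. The next lemma controls this cancellation.

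**Lemma 5.** *Let $N\ne0$ be an exponential sum with $J\lesssim1$ terms. There are at most $J$ affine functions $\alpha_\kappa$, with distinct gradients and maximum $\bar\alpha$, such that for every $M\in B(0,m)$ and every $\kappa$,*
$$|N(M)|\le Je^{\bar\alpha(M)}\qquad\text{and}\qquad-\log\sup_{B(M,1)}|N|e^{-\alpha_\kappa}\lesssim1.$$

**Proof.** Write $N=\sum_ia_ie^{\langle V_i,\cdot\rangle}$ with distinct $V_i$ and nonzero $a_i$. Join $i$ to $j$ when $|V_i-V_j|\le1/m$. In each connected component $\kappa$, choose one frequency $V_\kappa$ and set
$$G_\kappa=\sum_{i\in\kappa}a_ie^{\langle V_i-V_\kappa,\cdot\rangle},\qquad\alpha_\kappa=\langle V_\kappa,\cdot\rangle+\log\sup_{B(0,m)}|G_\kappa|.$$
The first inequality is immediate.

For the second, we isolate $G_\kappa$ using shifts. A random choice of direction gives $\Xi$ of length $1/(2J^2)$ with $|\langle V_i-V_j,\Xi\rangle|=\Omega(|V_i-V_j|/J^4)$ for all $i,j$. Put $\tau_i=e^{\langle V_i-V_\kappa,\Xi\rangle}$. For large $m$, $i\in\kappa$ and $j\notin\kappa$, we have $\tau_i\in[1/2,2]$ and $|\tau_i-\tau_j|\ge m^{-2}$. Define
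$$\chi(\tau)=\prod_{i\in\kappa}(\tau-\tau_i),\qquad q(\tau)=\prod_{j\notin\kappa}\Big(1-\frac{\chi(\tau)}{\chi(\tau_j)}\Big).$$
Then $q(\tau_i)$ is 1 for $i\in\kappa$ and 0 otherwise. The degree of $q$ is at most $J^2$, and the absolute values of its coefficients sum to at most $A=(1+(3m^2)^J)^J$.

Substitute translation by $\Xi$ for $\tau$. The resulting operator maps $Ne^{-\langle V_\kappa,\cdot\rangle}$ to $G_\kappa$, and it moves points by at most $1/2$. Hence
$$\sup_{B(M,1/2)}|G_\kappa|\le A\sup_{B(M,1)}|N|e^{-\langle V_\kappa,\cdot\rangle}.$$
The frequencies of $G_\kappa$ have norm at most $J/m$. The Turán–Nazarov inequality, on the segment from $M$ to a maximum point of $|G_\kappa|$ in $B(0,m)$, gives
$$\sup_{B(0,m)}|G_\kappa|\le(O(m))^J\sup_{B(M,1/2)}|G_\kappa|.$$
Both factors lost have logarithm $\lesssim1$. ∎

### A.4 The Lower Bound

**Proof of Theorem 3 (Degree is necessary).** Suppose that the claimed bound fails. Then, along a sequence of arities, $2^K\lesssim1$ in case (a), or $K+\log(1/\gamma)\lesssim1$ in case (b). Take $F$ from Lemma 2. The hypothesis excludes $T=\emptyset$ and $T=\mathbb Z^c$, so $F$ takes both signs and $0<\theta<1$.

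It is enough to find $y_0\in Z\cap B(0,m/2)$ and $G$ that satisfy Lemma 4, such that $G$ has the sign of $F$ at the integer points of $B(y_0,L/2)$. Indeed, $\ell(y_1+\hat u)=u$. The limit polynomial is then nonnegative on $T$ and nonpositive on $\mathbb Z^c\setminus T$, a contradiction.

*Choosing the centre.* The matrices in $Z^\perp$ are stacks of multiples of the identity, so the nonzero ones have rank $\rho$. Write $W_Z$ for the orthogonal projection of $W$ onto $Z$. By compactness, there is a constant $\varepsilon>0$ with
$$|W_Z|\ge2\varepsilon|W|\tag{5}$$
for all $W$ of rank at most $2w$ in case (a), and of rank at most $w$ in case (b).

Call a hyperplane *steep* if its normal satisfies $|W_Z|\ge\varepsilon|W|$. A steep hyperplane passes within $2L$ of only an $O(L/m)=O(1/H)$ fraction of the integer points of $Z\cap B(0,m/2)$. Given $\lesssim1$ steep hyperplanes, we can therefore choose such a point $y_0$ at distance at least $2L$ from all of them. We always include the hyperplanes $z_j=0$ with $W_j\ne0$, so that
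$$|z_j(y_0)|\ge2L|W_j|\quad\text{for all }j.\tag{6}$$

**Case (b).** For real $t\ne0$, the sigmoid is holomorphic and bounded by an absolute constant on the complex disc $|z-t|\le|t|/2$, because this disc lies in the region $|\operatorname{Im}z|\le|\operatorname{Re}z|$. Its Taylor polynomial of degree $d$ at $t$ thus has error $O(2^{-d})$ for $|z-t|\le|t|/4$. With $t=z_j(y_0)$, inequality (6) shows that $z_j$ stays in this range on $B(y_0,L/2)$.

Replace each nonconstant sigmoid by its Taylor polynomial of degree $O(1+\log(1/\gamma))$. The result is a tame solution $G$ within $\gamma/2$ of $F$ on that ball, so it has the correct signs. It grows slowly, since $|G|\le2$ there and $|G(y_0)|\ge\gamma/2$. Lemma 4 applies with $V=0$ and $\psi=1$.

**Case (a).** The function $N=F\prod_j(1+e^{z_j})$ is an exponential sum with $J\le2^K$ terms. Take the $\alpha_\kappa$ of Lemma 5, and call the hyperplanes $\alpha_\kappa=\alpha_{\kappa'}$ *walls*. When choosing $y_0$, also avoid all steep walls.

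On $B(y_0,L)$, each $z_j$ has constant sign and $|z_j|\ge L|W_j|$. On this ball,
$$\prod_j(1+e^{z_j})^{-1}=e^{-\zeta}\psi,\qquad\zeta=\sum_j\max(z_j,0),\qquad\psi=\prod_j\sigma(|z_j|),$$
and $\zeta$ is affine. Each derivative of $\log\sigma(t)$ is $O(e^{-t})$ for $t\ge0$. So the derivatives of $\log\psi$ of order $1\le d\le w+1$ are
$$O\Big(\sum_j|W_j|^de^{-L|W_j|}\Big)=O(KL^{-d}),$$
and $\psi$ is flat.

Extend $\zeta$ affinely, and replace $N$ by $Ne^{-\zeta}$ and $\alpha_\kappa$ by $\alpha_\kappa-\zeta$. This preserves the walls and the conclusions of Lemma 5, and now $F=\psi N$ on $B(y_0,L)$. Let $V_\kappa$ be the gradient of the new $\alpha_\kappa$.

By a volume estimate, every ball of radius $L/4$ contains a ball of radius $L'=\Omega(L/J^2)$ that meets no wall. Call $\kappa$ *broad* if $\alpha_\kappa=\bar\alpha$ on some ball of radius $L'$ inside $B(y_0,L)$.

*Step 1: broad gradients are close to rank $w$.* On such a ball, $G=Ne^{-\alpha_\kappa}$ grows slowly by Lemma 5. Apply Lemma 3 with $U=B(0,L'/2)$. At a maximum point of $|G|$ on $\Gamma$, the derivatives of $\psi G$ of order $d\le w+1$ are $\lesssim L^{-d}|\psi G|$ in absolute value.

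Let $\nu_i$ be the singular values of $V_\kappa$. If $\nu_{w+1}>0$, use (1) with the leading $w+1$ singular pairs to get $\det(\delta_{il}+\nu_i^{-1}\partial_{il})(\psi G)=0$. At the maximum point this gives $1\lesssim\sum_{d=1}^{w+1}(L\nu_{w+1})^{-d}$. Hence $\nu_{w+1}\lesssim1/L$, and $V_\kappa$ is at distance $\lesssim1/L$ from a matrix of rank at most $w$.

*Step 2: broad functions nearly agree.* If $\kappa\ne\kappa'$ are broad, their wall meets $B(y_0,L)$, so it is not steep. Thus $\Delta=V_\kappa-V_{\kappa'}$ has $|\Delta_Z|<\varepsilon|\Delta|$. By Step 1, $\Delta$ is at distance $\epsilon'\lesssim1/L$ from a matrix of rank at most $2w$. Now (5) gives
$$2\varepsilon(|\Delta|-\epsilon')\le\varepsilon|\Delta|+\epsilon',$$
so $|\Delta|\lesssim1/L$. Since $\alpha_\kappa-\alpha_{\kappa'}$ vanishes somewhere in $B(y_0,L)$, it follows that $|\alpha_\kappa-\alpha_{\kappa'}|\lesssim1$ on that ball.

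*Step 3: one exponential controls the score.* Consider the set of points of $B(y_0,L)$ where a broad function attains $\bar\alpha$. It meets every ball $B(y_0+\frac34L\Xi,L/4)$ with $|\Xi|=1$, so its convex hull contains $B(y_0,L/2)$. Fix a broad $\kappa$. The convex function $\bar\alpha-\alpha_\kappa$ is $\lesssim1$ on this set by Step 2, and hence on $B(y_0,L/2)$.

Choose $V$ of rank at most $w$ with $|V-V_\kappa|\lesssim1/L$, and put
$$G(M)=N(M)\exp\big(-\alpha_\kappa(y_0)-\langle V,M-y_0\rangle\big).$$
On $B(y_0,L/2)$, the exponent differs from $-\alpha_\kappa$ by $\lesssim1$. By Lemma 5, $G$ grows slowly there. It is tame, and $e^{\langle V,\cdot\rangle}\psi G$ is a positive constant multiple of $F$. Since $w\le\rho-w-1$, Lemma 4 applies. ∎

### A.5 Representing Relational Algebra with Small Windows

**Proof of Theorem 4 (Exact window size).** *Lower bounds.* Let $w<s$, and choose $w+2$ increasing integers that alternate in and out of $T$. Suppose that $P$ has degree at most $w$, is nonnegative on $T$, and is nonpositive off $T$. Its divided difference at these points is zero, and all terms of that divided difference have the same weak sign. So $P$ vanishes at $w+2$ points, and $P=0$. Theorem 3 now gives both lower bounds.

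*Sizes $s$ and $\rho$.* Let $t_1<\dots<t_s$ be the half-integers at which $T$ changes. Then $T$ is the set where $\pm\prod_i(2u-2t_i)>0$, for one choice of sign. By Theorem 2, size $s$ suffices robustly. The grade is a window of size $\rho$. For a large constant $A$ and suitable alternating signs, $\sum_i\sigma(\pm A(\mathrm{gr}-t_i))$ is within $1/4$ of a constant plus the indicator of $R_T$. So size $\rho$ suffices robustly.

*Size $w=\lceil\rho/2\rceil$.* The function $\pm\prod_i(e^{\mathrm{gr}}-e^{t_i})$ has the required signs and expands as $\sum_{j=0}^sa_je^{j\langle I,C(x)\rangle}$. Split the identity into two matrices of rank at most $w$, say $I=XY'^\top+X'Y^\top$ with all four factors in $\mathbb R^{\rho\times w}$. The matrices
$$W_j=\delta^{-1}(X+\delta jX')(Y+\delta jY')^\top=\delta^{-1}XY^\top+jI+O(\delta)$$
have rank at most $w$. For fixed $k$, as $\delta\to0$,
$$\sum_ja_je^{\langle W_j,C(x)\rangle}=e^{\langle XY^\top,C(x)\rangle/\delta}\Big(\sum_ja_je^{j\langle I,C(x)\rangle}+o(1)\Big).$$
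The signs are correct for small $\delta$. By Lemma 1, at most $s+1$ windows of size $w$ represent $R_T$. ∎

**Proof of Theorem 5 (One operation).** For a large constant $A$, the two windows $\pm A(\mathrm{gr}(x^i)-\frac12)$ of size $\rho$ represent each of the three relations with constant margin, given suitable signs and threshold.

Each relation is $R_T$ for a set $T\subseteq\mathbb Z^2$ that gives one verdict on one open quadrant and the opposite verdict on the other three. Suppose that a nonzero polynomial is nonnegative on $T$ and nonpositive off $T$. By scaling integer points and by continuity, its top homogeneous part $Q$ has the same weak signs on the real quadrants.

One pair of opposite quadrants has different verdicts, and the other pair has equal verdicts. If $Q$ is even, it vanishes on the first pair. If $Q$ is odd, it vanishes on the second. Either way $Q=0$, a contradiction. So the hypothesis of Theorem 3 holds for every $w$, and its two parts give the two lower bounds. ∎
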